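# A SHORT PROOF OF THE LIKELIHOOD RATIO LIMIT FOR ONE POPULATION AGAINST A MIXTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Dacunha-Castelle and Gassiat on the likelihood ratio test of one population against a mixture of $p$ populations. The parameter set is compactified by normalizing the first two moments of the mixing distribution. One polynomial identity then describes the directions at the boundary, and the ordinary law of large numbers controls the rest of the log-likelihood. No preliminary consistency result and no uniform remainder estimate are needed. The proof uses two derivatives instead of five, and it also gives the general theorem on locally conic models.

## 1. Introduction

This paper is concerned with the likelihood ratio test of a density $f_0$ against the mixtures $\sum_{i=1}^p\pi_if_{\gamma_i}$, where the $\gamma_i$ range over a compact set of real numbers. Ghosh and Sen (1985) found the limit distribution for $p=2$ when the two populations are kept apart. The main result of Dacunha-Castelle and Gassiat (1997), hereafter DG, removes this restriction. It is their Theorem 4.3 for $p=2$ and their Theorem 4.5 for any $p$. Their general theorem on locally conic models (DG, Theorem 3.1) does not apply to this problem. They therefore split the parameter set into two regions, expand to order five on one of them, and maximize a random polynomial of degree four.

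Shorter routes have been found since. Chen and Chen (2001) treat $p=2$ through the moments of the mixing distribution. Gassiat (2002), Liu and Shao (2003) and Azaïs, Gassiat and Mercadier (2009) prove general theorems in which the limit is a single Gaussian supremum. To apply these, one must verify Donsker and envelope conditions for the class of all normalized likelihood ratios, and then find the limit points of that class. Gassiat and van Handel (2014) develop the local geometry needed for the first task. Zhang and Volgushev (2025) simplify the general theorem for star-shaped models, which finite mixtures are not. The closest recent work is Le, Pham, Rinaldo and Ho (2026), who allow vector parameters and any true order. They assume three derivatives with an envelope in $L^{2+\eta}$, and proceed through consistency, localization, a uniform quadratic expansion and convergence of the local models to a tangent set.

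To explain our argument, write $f_\gamma/f_0=1+\gamma s+\gamma^2q_\gamma$, where $s$ is the score. Then

$$\sum_{i=1}^p\pi_i\frac{f_{\gamma_i}}{f_0}=1+\rho\Big(as+\sum_{i=1}^pw_iq_{\gamma_i}\Big),\qquad \rho a=\sum_i\pi_i\gamma_i,\quad \rho w_i=\pi_i\gamma_i^2,$$

where $\rho$ is chosen so that $|a|+\sum w_i=1$. The new coordinates are bounded, and they satisfy

$$\sum_{i=1}^pw_i\prod_{j\ne i}\gamma_j=a\prod_{j=1}^p\gamma_j.\tag{1.1}$$

This identity does not involve $\rho$, so it remains true in the limit $\rho=0$. There one of the $\gamma_i$ vanishes, and (1.1) forces the corresponding term either to have weight zero or to merge with another. Only $p-1$ terms remain, so the direction lies in the closure of the index set of DG. This observation replaces all discussion of the relative speeds of the parameters.

Compactness also shortens the probabilistic part. We write the log-likelihood exactly as a linear term minus a nonnegative term. The nonnegative term has to be bounded uniformly only from below, and a finite covering does this without any envelope. The same bound gives both the rate $n^{-1/2}$ and the sharp constant.

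Several ingredients are borrowed. The functions $q_\gamma$ and the two moments are used by Chen and Chen (2001), and $\rho$ is a version of the pseudodistance of Gassiat and van Handel (2014). The covering argument is that of Wald (1949). Obtaining the rate from the sign of the log-likelihood ratio, by means of normalized scores, is the method of Gassiat (2002). Factoring the log-likelihood on an enlarged parameter space is in the spirit of Watanabe (2009), who uses resolution of singularities. The count of $p-1$ terms is known (see Proposition 3.1 of Le et al. (2026)). Our contribution is its derivation from (1.1), and the short complete proof that results.

The paper is organized as follows. Section 2 describes the parameterization. Section 3 states a general result and applies it to locally conic models. Section 4 treats mixtures, and Section 5 discusses the scope of the result. All proofs are in Section 6.

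## 2. Compact conic parameterization

Let $\mathcal G$ be a set of probability densities with respect to $\nu$, and let $X_1,X_2,\dots$ be independent with distribution $P=g_0\nu$, where $g_0\in\mathcal G$. Write $P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(P_n-P)$. Norms and closures of sets of functions are taken in $H=L^2(P)$. The statistic of interest, denoted $T_n-l_n(0)$ in DG, is

$$W_n=\sup_{g\in\mathcal G}L_n(g),\qquad L_n(g)=\sum_{i=1}^n\log\frac g{g_0}(X_i).$$

Pointwise statements are understood outside a single $P$-null set, and outer probability is used where necessary.

We use two standard facts about a Donsker class $\mathcal S$ that is bounded in $H$ (van der Vaart and Wellner (1996), Section 2.1.2 and Theorems 2.10.1 and 2.10.3).

**(E1)** $\mathcal S$ is totally bounded in $H$, and $\mathbb G_n$ converges in distribution in $\ell^\infty(\mathcal S)$ to a centered Gaussian process with uniformly continuous paths. Moreover $\sup_{\mathcal S}|\mathbb G_n|=O_P(1)$ and, whenever $\eta_n\to0$,
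$$\sup\{|\mathbb G_n(d-d')|:\ d,d'\in\mathcal S,\ \|d-d'\|\le\eta_n\}=o_P(1).$$

**(E2)** For fixed $k$ and $A$, any class of functions of the form $\sum_{j=1}^kc_jd_j$, with $|c_j|\le A$ and $d_j\in\mathcal S$, is Donsker.

Suppose that $\mathcal G=\{g_0\}\cup\{g_z:z\in Z\}$, where $Z$ is a subset of a compact metric space $K$. Let $z\mapsto\theta_z\in[0,\infty)$ and $z\mapsto d_z\in H$ be continuous on $K$. Let $(r_z)_{z\in K}$ be measurable functions with values in $(-\infty,+\infty]$, and let $\mathcal D$ be a nonempty set of functions of norm one. We assume the following.

**(C1)** For $z\in Z$, $\ \log(g_z/g_0)=\theta_zd_z-\frac12\theta_z^2r_z$.

**(C2)** The map $z\mapsto r_z(x)$ is continuous on $K$, the $r_z$ have a common integrable lower bound, and $Pr_z>0$ for all $z\in K$.

**(C3)** If $\theta_z=0$, then $Pr_z=1$ and $d_z\in\overline{\mathcal D}$.

**(C4)** $\mathcal S=\mathcal D\cup\{d_z:z\in Z\}$ is a Donsker class of centered functions.

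**(C5)** For each $d\in\mathcal D$ and $t\ge0$, there are $g_n\in\mathcal G$ with $L_n(g_n)=t\,\mathbb G_nd-t^2/2+o_P(1)$.

**Comments on the assumptions.** As in DG, $\theta_z$ plays the part of a distance and $d_z$ that of a direction. The mean $Pr_z$ may be infinite when $\theta_z>0$. Condition (C5) concerns one direction at a time and requires no uniformity.

## 3. Asymptotic results

### 3.1. General result

Let $\xi$ be the Gaussian limit of $\mathbb G_n$ on $\mathcal D$, extended to $\overline{\mathcal D}$ by continuity. Its covariance is the scalar product of $H$. Write $x_+=\max(x,0)$.

**Theorem 3.1.** *Under (C1)–(C5),*
$$W_n=\frac12\sup_{d\in\mathcal D}(\mathbb G_nd)_+^2+o_P(1).\tag{3.1}$$
*In particular, $W_n$ converges in distribution to $\frac12\sup_{d\in\mathcal D}(\xi_d)_+^2$.*

### 3.2. Application to locally conic models

This subsection is not needed for mixtures. The setting of Theorem 3.1 of DG is a model $\mathcal G=\{g_{(\theta,\beta)}:(\theta,\beta)\in\mathcal T\}$, where $\mathcal T\subset[0,M]\times\mathcal B$ has compact metric closure $\overline{\mathcal T}$. With primes denoting derivatives in $\theta$, the hypotheses are as follows.

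- The functions $g$, $g'$ and $g''$ are continuous in $(\theta,\beta)$ on $\overline{\mathcal T}$. On this set $g_{(\theta,\beta)}$ belongs to $\mathcal G$, and it equals $g_0$ exactly when $\theta=0$.
- There are bounds $|\log g|\le h$, $|g'/g|\le l$ and $|g''/g|\le m$, with $h$, $l^2$ and $m$ integrable.
- $\mathcal D=\{g'_{(0,\beta)}/g_0:\beta\in\mathcal B\}$ is a Donsker class of functions of norm one.
- For each $\beta\in\mathcal B$ the submodel in $\theta$ is regular: $\theta$ ranges over a nondegenerate interval containing $0$, and $g'_{(0,\beta)}/g_0$ and $g''_{(0,\beta)}/g_0$ are centered.

The last item spells out the directional regularity that DG use in their proof.

**Corollary 3.2.** *Under these hypotheses, the conclusions of Theorem 3.1 hold.*

## 4. Population mixtures

Let $\Gamma\subset\mathbb R$ be compact, let $(f_\gamma)_{\gamma\in\Gamma}$ be probability densities, and let $p\ge2$. The model is

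$$\mathcal G=\Big\{\sum_{i=1}^p\pi_if_{\gamma_i}:\ \pi_i\ge0,\ \sum_{i=1}^p\pi_i=1,\ \gamma_i\in\Gamma\Big\}.$$

The true parameter is interior to $\Gamma$. We translate it to $0$, so that $g_0=f_0$. Primes now denote derivatives in $\gamma$. As in DG, likelihood ratios are taken with respect to $f_0$, so each $f_\gamma$ is understood to vanish where $f_0$ does.

**(H1)** The map $\gamma\mapsto f_\gamma(x)$ is continuous on $\Gamma$ and twice differentiable at $0$. The functions $h_\gamma=f_\gamma/f_0-1$, $s=f_0'/f_0$ and $f_0''/f_0$ belong to $H$.

Define

$$q_\gamma=\frac{h_\gamma-\gamma s}{\gamma^2}\quad(\gamma\ne0),\qquad q_0=\frac{f_0''}{2f_0}.$$

Then $h_\gamma=\gamma s+\gamma^2q_\gamma$, and $\gamma\mapsto q_\gamma(x)$ is continuous on $\Gamma$. The index set $\mathcal D$ of DG consists of the functions of norm one in the cone

$$\begin{aligned}\mathcal C&=\Big\{\delta s+\sum_{i=1}^{p-1}\lambda_ih_{\gamma_i}:\ \delta\in\mathbb R,\ \lambda_i\ge0,\ \gamma_i\in\Gamma\Big\}\\&=\Big\{as+\sum_{i=1}^{p-1}w_iq_{\gamma_i}:\ a\in\mathbb R,\ w_i\ge0,\ \gamma_i\in\Gamma\setminus\{0\}\Big\}.\end{aligned}$$

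The remaining assumptions are the following.

**(H2)** A mixture $\sum_{i=1}^p\pi_if_{\gamma_i}$ equals $f_0$ only if $\pi_i\gamma_i=0$ for all $i$.

**(H3)** If $as+\sum_{i=1}^{p-1}w_iq_{\gamma_i}=0$ in $H$, with $w_i\ge0$ and $\gamma_i\in\Gamma$, then $a$ and all the $w_i$ are zero.

**(H4)** $\mathcal D$ is a Donsker class.

Put $d_1=s/\|s\|$ and $d_2=q_0/\|q_0\|$.

**Theorem 4.1.** *Under (H1)–(H4), the expansion (3.1) holds. For every nonempty set $\mathcal E\subset\overline{\mathcal D}$ orthogonal to $d_1$, the statistic $W_n$ converges in distribution to*

$$\frac12\sup_{d\in\mathcal D}(\xi_d)_+^2=\max\Big\{\frac12\sup_{d\in\mathcal D}(\xi_d)_+^2\,;\ \frac12\xi_{d_1}^2+\frac12\sup_{e\in\mathcal E}(\xi_e)_+^2\Big\}.\tag{4.1}$$

Theorem 4.5 of DG is the case where $\mathcal E$ is their set $\mathcal D_1$, which is by definition a subset of $\overline{\mathcal D}$ orthogonal to $d_1$. Their Theorem 4.3 is the case where $p=2$ and $\mathcal E$ consists of the single function $(d_2-ud_1)/\sqrt{1-u^2}$, with $u=\langle d_1,d_2\rangle$. This function lies in $\overline{\mathcal D}$ by Lemma 6.2 below.

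**Remark 4.2.** Theorem 4.1 assumes no more than DG do.

- (H1) follows from their smoothness assumption (M4) and their definition of $\mathcal D$. The higher derivatives and the dominating functions in (M4) are not needed, nor is their bound (M1) on $|\log f_\gamma|$.
- (H2) is a special case of their standing assumption of weak identifiability, and (H4) is their Donsker assumption.
- When $q_0$ has total coefficient zero, (H3) is their assumption (M3\*), or (M3) for $p=2$. When $q_0$ has positive coefficient, (H3) says that certain norms by which DG divide are nonzero. These are $\sqrt{1-u^2}$ in their Theorem 4.3, and norms $\|\sum\lambda_ih_{\gamma_i}+\lambda d_1+d_2\|$ in the definition of $\mathcal D_1$. Their statements thus presuppose (H3).
- We let $\delta$ range over $\mathbb R$, as in Section 4.3 of DG. Their Section 4.2 writes $\delta\in[0,M]$, but both signs are needed to describe all mixtures of two populations.

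**Remark 4.3.** By (4.1), the second term in the limit of DG never exceeds the first. This agrees with the single supremum found in the later literature. The orthogonal decomposition behind it is standard; see for example Proposition 2.2 of Tuvaandorj (2026).

## 5. Further remarks

The part of (H3) that involves $q_0$ cannot be dropped. Take $p=2$, $\Gamma=[-\frac14,\frac14]$ and Lebesgue measure on $[0,1]$, and set

$$f_\gamma=1+\gamma e_1+\sum_{k=3}^6\gamma^ke_k,\qquad e_k(x)=\sqrt2\cos(k\pi x).$$

These densities are polynomial in $\gamma$ and bounded away from zero. The moments of orders $3$ to $6$ identify a mixing distribution with two atoms. The class $\mathcal D$ lies in a finite-dimensional space, and (H3) holds for $\gamma_1\ne0$. However, $q_0=0$.

Every $d\in\mathcal D$ satisfies $|\langle d,e_4\rangle|\le\frac14$. On the other hand, the mixtures $\frac12(f_\gamma+f_{-\gamma})=1+\gamma^4e_4+\gamma^6e_6$, with $\gamma^4=t/\sqrt n$, satisfy (C5) in the direction $e_4$. The lower bound in the proof of Theorem 3.1 therefore applies to $\mathcal D\cup\{e_4\}$. The Gaussian supremum over this set exceeds that over $\mathcal D$ with positive probability, so $W_n$ does not have the limit (4.1).

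Identity (1.1) is specific to a real parameter and one true population, which is the setting of Theorems 4.3 and 4.5 of DG. For vector parameters or several true populations, see Dacunha-Castelle and Gassiat (1999) and the works cited in the introduction.

## 6. Proofs

### Proof of Theorem 3.1

**Lemma 6.1.** *For each $\varepsilon\in(0,1)$ there are $c,\eta>0$ such that, almost surely for all large $n$,*
$$P_nr_z\ge c\ \text{ for all }z\in K,\qquad P_nr_z\ge1-\varepsilon\ \text{ whenever }\theta_z\le\eta.$$

*Proof.* Put $c_z=1-\varepsilon$ if $\theta_z=0$, and choose $c_z\in(0,Pr_z)$ otherwise. As an open ball $U$ shrinks to its center $z$, the function $r_U=\inf_{y\in U}r_y$ increases to $r_z$. By monotone convergence, some such ball $U_z$ satisfies $Pr_{U_z}>c_z$. If $\theta_z>0$, take it so small that $\theta>\theta_z/2$ on it.

Finitely many of these balls cover $K$. By the law of large numbers, $P_nr_{U_z}>c_z$ eventually holds for each of them. Let $c$ be the least of their constants $c_z$, and let $\eta>0$ be smaller than each of their nonzero values $\theta_z/2$. A point with $\theta\le\eta$ can then be covered only by a ball whose center has $\theta_z=0$. □

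Put $S_n=\sup_{d\in\mathcal D}(\mathbb G_nd)_+$, which is $O_P(1)$.

*Upper bound.* For $z\in Z$ and $\tau=\sqrt n\,\theta_z$, (C1) and the centering of $d_z$ give

$$L_n(g_z)=\tau\,\mathbb G_nd_z-\frac{\tau^2}2P_nr_z.$$

Since $L_n(g_0)=0$, only those $z$ with $L_n(g_z)>0$ matter. By Lemma 6.1, with probability tending to one, they all satisfy $\tau\le\frac2c\sup_{\mathcal S}|\mathbb G_n|\le n^{1/4}$. Then $\theta_z\le n^{-1/4}\le\eta$, and maximizing in $\tau$ gives

$$L_n(g_z)\le\frac{(\mathbb G_nd_z)_+^2}{2(1-\varepsilon)}.$$

By (C3), the continuous function $z\mapsto\operatorname{dist}(d_z,\mathcal D)$ vanishes on $\{\theta=0\}$. Since $K$ is compact, its supremum over $\{\theta\le n^{-1/4}\}$ tends to zero. By (E1), $(\mathbb G_nd_z)_+\le S_n+o_P(1)$ uniformly over the points of $Z$ in that set. As $\varepsilon$ is arbitrary, $W_n\le S_n^2/2+o_P(1)$.

*Lower bound.* Fix $R>0$. The class $\mathcal V=\{td:0\le t\le R,\ d\in\mathcal D\}$ is Donsker by (E2). For every finite $F\subset\mathcal V$, (C5) gives

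$$W_n\ge\sup_{v\in F}\Big(\mathbb G_nv-\frac12\|v\|^2\Big)-o_P(1).$$

Take for $F$ finite nets of $\mathcal V$ whose mesh tends to zero slowly enough with $n$. By (E1), the same bound then holds with $\mathcal V$ in place of $F$. On the event $\{S_n\le R\}$, the supremum over $\mathcal V$ equals $S_n^2/2$. Since $R$ is arbitrary and $S_n=O_P(1)$, this proves (3.1). Convergence in distribution follows from the continuous mapping theorem. □

### Proof of Corollary 3.2

Take $Z=\mathcal T$ and $K=\overline{\mathcal T}$. For $z=(\theta,\beta)$, set

$$\theta_z=\theta,\qquad d_z=\frac{g'_{(0,\beta)}}{g_0},\qquad r_z=-2\int_0^1(1-t)\,(\log g)''_{(t\theta,\beta)}\,dt.$$

Then (C1) is Taylor's formula, and (C4) is assumed. The functions $d_z$ and $r_z$ are pointwise continuous in $z$, with $|d_z|\le l$ and $|r_z|\le m+l^2$. They are therefore continuous in $H$ and in $L^1(P)$ respectively, and both (C1) and the centering conditions extend to $K$.

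If $\theta>0$, then $Pr_z=2\theta^{-2}P\log(g_0/g_z)>0$. If $\theta=0$, then $d_z\in\overline{\mathcal D}$, and $r_z=d_z^2-g''_{(0,\beta)}/g_0$ has mean one. This gives (C2) and (C3). Finally, for $z_n=(t/\sqrt n,\beta)$ we have $r_{z_n}\to r_{(0,\beta)}$ in $L^1(P)$. Hence $P_nr_{z_n}\to1$ in probability, which gives (C5). □

### Proof of Theorem 4.1

**Lemma 6.2.** *The map $\gamma\mapsto q_\gamma$ is continuous from $\Gamma$ to $H$, and $s$ and all the $q_\gamma$ are centered.*

*Proof.* It suffices to consider $\gamma_k\to\gamma$ with $\gamma_k\ne0$. By (H3), $\phi_k=q_{\gamma_k}/\|q_{\gamma_k}\|$ is well defined, and it belongs to the totally bounded set $\mathcal D$. Every subsequence thus has a further subsequence along which $\phi_k\to\phi$ in $H$ and almost surely, with $\|\phi\|=1$. Evaluating at a point of convergence where $\phi(x)\ne0$ shows that $\|q_{\gamma_k}\|=q_{\gamma_k}(x)/\phi_k(x)$ has a finite limit. Hence $q_{\gamma_k}$ converges in $H$ along this subsequence, necessarily to its pointwise limit $q_\gamma$. This proves continuity.

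For $\gamma\neq0$ we have $0=Ph_\gamma/\gamma=Ps+\gamma Pq_\gamma$. Letting $\gamma\to0$ gives $Ps=0$, and then $Pq_\gamma=0$ for all $\gamma$. □

A mixture with $\pi_i\gamma_i=0$ for all $i$ equals $f_0$. For every other choice of $\pi=(\pi_i)$ and $\boldsymbol\gamma=(\gamma_i)$, put

$$\rho=\Big|\sum_i\pi_i\gamma_i\Big|+\sum_i\pi_i\gamma_i^2,\qquad a=\frac1\rho\sum_i\pi_i\gamma_i,\qquad w_i=\frac{\pi_i\gamma_i^2}\rho.$$

Let $Z$ be the set of the resulting points $z=(\pi,\boldsymbol\gamma,a,w)$, and let $g_z=\sum\pi_if_{\gamma_i}$. The closure $K$ of $Z$ in $\mathbb R^{3p+1}$ is compact. On $K$, define $\rho$ by the same formula and set

$$v_z=as+\sum_{i=1}^pw_iq_{\gamma_i}.$$

This is continuous in $z$, both pointwise and in $H$. On $Z$ we have

$$|a|+\sum_iw_i=1,\qquad \rho\,v_z=\sum_i\pi_ih_{\gamma_i}\ge-1.\tag{6.1}$$

We also have (1.1), because its $i$-th term is $\rho^{-1}\pi_i\gamma_i\prod_j\gamma_j$. By continuity, (6.1) and (1.1) hold on all of $K$.

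**Lemma 6.3.** *For every $z\in K$, $v_z\ne0$ in $H$. If $\rho=0$, then $v_z\in\overline{\mathcal C}$.*

*Proof.* If $\rho>0$, then $v_z\neq0$ by (6.1) and (H2). If $\rho=0$, then $\sum\pi_i\gamma_i^2=0$, so some $\gamma_i$ vanishes, say $\gamma_p$. Identity (1.1) becomes

$$w_p\,\gamma_1\cdots\gamma_{p-1}=0.$$

Either $w_p=0$, or $\gamma_j=0=\gamma_p$ for some $j<p$, in which case we add $w_p$ to $w_j$. In both cases $v_z=as+\sum_{i=1}^{p-1}w_i'q_{\gamma_i}$, with $w_i'\ge0$ and $|a|+\sum w_i'=1$. This function is nonzero by (H3), and it lies in $\overline{\mathcal C}$ by Lemma 6.2. □

Write

$$\log(1+x)=x-\frac{x^2}2\kappa(x),$$

where $\kappa:[-1,\infty)\to(0,+\infty]$ is continuous, $\kappa(0)=1$, and $\kappa$ is infinite only at $-1$. For $z\in K$, define

$$\theta_z=\rho\|v_z\|,\qquad d_z=\frac{v_z}{\|v_z\|},\qquad r_z=d_z^2\,\kappa(\theta_zd_z).$$

*Conditions (C1)–(C3).* Condition (C1) follows from (6.1). The function $r_z$ is nonnegative, and it is positive wherever $d_z\ne0$. It is continuous in $z$, since $d_z(x)\ne0$ whenever $\kappa(\theta_zd_z(x))=\infty$. This gives (C2). If $\theta_z=0$, then $r_z=d_z^2$ and $\rho=0$, so Lemma 6.3 gives (C3).

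*Condition (C4).* For $z\in Z$, we have $w_i=0$ whenever $\gamma_i=0$. Thus $d_z$ is a linear combination of $d_1$ and at most $p$ functions $q_\gamma/\|q_\gamma\|$ with $\gamma\neq0$, all of which belong to $\mathcal D$. The coefficients are bounded, because $\max_\Gamma\|q_\gamma\|<\infty$ and $\min_K\|v_z\|>0$. So (C4) follows from (H4), (E2) and Lemma 6.2.

*Condition (C5).* Write $td=y=\delta s+\sum_{i<p}\lambda_ih_{\gamma_i}$ and $\epsilon=n^{-1/2}$. For large $n$, the density

$$g_n=\epsilon\sum_{i<p}\lambda_if_{\gamma_i}+\Big(1-\epsilon\sum_{i<p}\lambda_i\Big)f_{\epsilon\delta}$$

belongs to $\mathcal G$. We have $g_n/f_0=1+\epsilon y_n$, where

$$y_n=\sum_{i<p}\lambda_ih_{\gamma_i}+\Big(1-\epsilon\sum_{i<p}\lambda_i\Big)\big(\delta s+\epsilon\delta^2q_{\epsilon\delta}\big)$$

is centered and tends to $y$ in $H$. By Markov's inequality, $\mathbb G_n(y_n-y)$ and $P_n(y_n-y)^2$ are $o_P(1)$. Hence $P_ny_n^2\to t^2$ in probability. Since $y$ is square integrable, we also have

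$$\max_{i\le n}\epsilon|y_n(X_i)|\le\epsilon\max_{i\le n}|y(X_i)|+\big(P_n(y_n-y)^2\big)^{1/2}=o_P(1).$$

By continuity of $\kappa$ at $0$,

$$L_n(g_n)=\mathbb G_ny_n-\frac12P_n\big[y_n^2\kappa(\epsilon y_n)\big]=t\,\mathbb G_nd-\frac{t^2}2+o_P(1).$$

Theorem 3.1 now gives (3.1), and convergence to the left side of (4.1).

*Equality in (4.1).* The cone $\overline{\mathcal C}$ is stable under adding multiples of $s$. So for $e\in\mathcal E$ and $\alpha\in[0,\pi]$, the function $d_1\cos\alpha+e\sin\alpha$ belongs to $\overline{\mathcal D}$. The value of $\xi$ at this function is $\xi_{d_1}\cos\alpha+\xi_e\sin\alpha$ almost surely, since the difference has variance zero. By separability and continuity, this holds simultaneously for all $e$ and $\alpha$. Maximizing over $\alpha$ gives

$$\xi_{d_1}^2+(\xi_e)_+^2\le\sup_{d\in\mathcal D}(\xi_d)_+^2\qquad\text{for all }e\in\mathcal E,$$

which proves (4.1). □
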